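\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\qed}{\hspace*{\fill}~$\blacksquare$\par}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{\LARGE \bf On the size of the stability region of a feedback loop \\ with uncertain gain, phase, and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a set of gains, phases, and delays one linear time-invariant controller can tolerate when the set need not be connected. For a scalar rational plant with a pole of real part $\sigma>0$, and a controller of any order, we prove that the delays for which the loop is stable have total length at most $2.44/\sigma$. The best constant, which we do not determine, is at least $2$. If $\Sigma$ is the sum of the unstable poles, the stability region has area at most $\pi^3/(3\Sigma)$ in the phase--delay plane, and volume at most $76/\Sigma$ when the logarithmic gain is included. The order $1/\Sigma$ is attained for minimum phase plants whose unstable poles are real and positive. Finally, separate intervals of gain or of phase can always be merged into one by changing the controller, whereas intervals of delay in general cannot.
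\end{abstract}

\section{Introduction}\label{sec:intro}

Unstable poles restrict the robustness that linear time-invariant (LTI) feedback can provide. The best gain and phase margins are found by conformal mapping and Nevanlinna--Pick interpolation, see, e.g., \cite{tannenbaum,kt}, \cite[Chp.~11]{dft}. For the delay margin, Middleton and Miller \cite{mm} proved the upper bounds $2/p$ for a real unstable pole $p$ and $2\pi/|p|$ for a complex one. Further upper bounds are given in \cite{ju}, and lower bounds in \cite{qi,rkl19}. Time-varying controllers are not subject to these limits \cite{md}.

Ringh, Karlsson, and Lindquist \cite{rkl20} treat such problems in a common framework. They reduce robust stabilization against a set $\Omega$ of stable perturbations to analytic interpolation with a frequency-dependent forbidden region, and their main example is a box of perturbations
\begin{equation}\label{eq:Delta}
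\Delta(s)=\kappa e^{-i\theta}e^{-s\tau}.
\end{equation}
The reduction requires that $\Omega$ be path-connected and contain the identity. The same requirement is implicit in the notion of a margin, which records only the first loss of stability.

However, the set of parameters for which a loop is stable need not be connected. As the delay grows, stability may be lost and regained any number of times. For a given loop, these \emph{stability windows} can be computed, see, e.g., \cite{cooke,mn}. We know of no earlier bound on their combined size that is valid for all controllers.

This suggests two questions. Can a controller tolerate more uncertainty if $\Omega$ is allowed to be disconnected? If so, do the unstable poles still limit the measure of $\Omega$? For scalar rational plants we obtain the following answers.
\begin{itemize}
\item For gain alone, or phase alone, nothing is gained (Theorem~\ref{thm:merge}). For delay, the total length of the windows can exceed the best achievable margin by an arbitrarily large factor (Section~\ref{sec:example}).
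\item Nevertheless, a pole with real part $\sigma>0$ limits this total length to $2.44/\sigma$ (Theorem~\ref{thm:length}). The part beyond a given delay is exponentially small, and for plants with one real unstable pole and no imaginary zeros we find its exact asymptotics (Theorems~\ref{thm:tail} and~\ref{thm:koebe}).
\item The area and the volume of the stability region are bounded by absolute constants divided by the sum of the unstable poles (Theorem~\ref{thm:volume}). This sum is the quantity that appears in Bode's sensitivity integral.
\end{itemize}

Our starting point is the Poisson integral, whose use for design limitations goes back to Freudenberg and Looze \cite{fl85,fl87}. We regard it as a function of the uncertain parameters. Averaging such an integral over a parameter is familiar from the proof of Frostman's theorem \cite[Sec.~II.6]{garnett}. Here the integral is a Fourier series in the phase and a Fourier integral in the delay, and Plancherel's theorem bounds its second moment independently of the controller.

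Section~\ref{sec:background} formulates the problem and treats gain and phase. Section~\ref{sec:delay} bounds the length of the delay windows, and Section~\ref{sec:bode} bounds area and volume. In Section~\ref{sec:synthesis} we construct controllers that give lower bounds. Section~\ref{sec:example} contains an example and Section~\ref{sec:conclusions} some open problems. Two longer proofs are placed in the appendix.

\section{Background and problem formulation}\label{sec:background}

\subsection{Notation}
We write $\mC_+$ for the open right half plane and $\Hinf$ for the bounded analytic functions on it. A \emph{unit} is an invertible element of $\Hinf$. The Lebesgue measure of $S\subset\mR$ is $|S|$, and $\zeta(3)=\sum_{k\ge1}k^{-3}$. For $q\in\mC_+$, the Poisson kernel is
\[
\Pi_q(\omega):=\frac{\re q}{\pi|i\omega-q|^2}.
\]
Integrals without limits are over $\mR$, and in integrals with respect to $\omega$, functions of $s$ are evaluated at $i\omega$. Every nonzero $F\in\Hinf$ satisfies $\log|F(q)|\le\int\log|F|\,\Pi_q\,d\omega$. Equality holds for outer functions, and in particular for units \cite[Chp.~II]{garnett}.

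\subsection{Problem formulation}
Let $P=N/M$ be a proper, real-rational, scalar plant, with $N,M\in\Hinf$ rational and coprime. Its poles in $\mC_+$ are $p_1,\dots,p_n$ and its zeros in $\mC_+$ are $z_1,\dots,z_m$, both listed with multiplicity. We assume throughout that $n\ge1$, and set
\begin{gather*}
\Sigma:=\sum_{j=1}^n\re p_j,\qquad \varpi:=\max_j|\im p_j|,\\
Z(s):=\prod_{j=1}^m\frac{s-z_j}{s+\bar z_j}.
\end{gather*}

A \emph{controller} is a quotient $K=X/Y$ of coprime $X,Y\in\Hinf$ with $Y\not\equiv0$. It may be infinite-dimensional and have complex coefficients. Requiring a coprime factorization excludes no stabilizing element of the quotient field of $\Hinf$ \cite{smith}. Put
\[
A:=MY,\qquad B:=NX,\qquad L:=PK=B/A .
\]
For $\Delta$ as in \eqref{eq:Delta}, $K$ \emph{stabilizes} $P\Delta$ if $A+B\Delta$ is a unit. The \emph{stability region} $\mathcal S_K$ consists of all
\[
(\kappa,\theta,\tau)\in(0,\infty)\times(\mR/2\pi\mathbb Z)\times[0,\infty)
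\]
for which this holds. It is a Borel set, since $\inf_{\mC_+}|A+B\Delta|$ is upper semicontinuous in the parameters. We do not require that $K$ stabilize $P$ itself. Define
\begin{align*}
E_K&:=\{\tau\mid(1,0,\tau)\in\mathcal S_K\},\\
\area_K(\kappa)&:=\iint_{(\kappa,\theta,\tau)\in\mathcal S_K}d\theta\,d\tau,\\
\vol_K&:=\int_0^\infty\area_K(\kappa)\,\frac{d\kappa}{\kappa}.
\end{align*}
The problem is to bound $|E_K|$, $\area_K$, and $\vol_K$ over all $K$. Since $\kappa e^{-i\theta}$ can be absorbed in $K$, a bound on $|E_K|$ applies at every fixed gain and phase.

\subsection{The interpolation conditions}
Suppose that $T\not\equiv1$ and
\begin{equation}\label{eq:interp}
T/N\in\Hinf,\qquad (1-T)/M\in\Hinf .
\end{equation}
These are the usual interpolation conditions on the complementary sensitivity function. For the controller $K=T/(P(1-T))$ we can take $A=1-T$ and $B=T$. Hence it stabilizes $P\Delta$ exactly when
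\begin{equation}\label{eq:Tstab}
\inf_{s\in\mC_+}|1+T(s)(\Delta(s)-1)|>0,
\end{equation}
cf.\ \cite[Sec.~III]{rkl20}.

\subsection{A merging result for gain and phase}
We first show that connectedness is no restriction when only the gain, or only the phase, is uncertain. The function $R$ in the proof is adapted from Pommerenke's computation of the analytic capacity of linear sets \cite{pommerenke}. Intervals and arcs are assumed to have positive length.

\begin{thm}\label{thm:merge}
\begin{enumerate}
\item If $K$ stabilizes $\kappa P$ for all $\kappa$ in a finite disjoint union $G$ of intervals $[\kappa_j,\kappa_j']\subset(0,\infty)$, then some controller stabilizes $\kappa P$ for all $\kappa\in[1,\bar\kappa]$, where $\bar\kappa=\prod_j\kappa_j'/\kappa_j$.
\item If $K$ stabilizes $e^{-i\theta}P$ for all $\theta$ in a finite disjoint union $G$ of arcs $[\theta_j,\theta_j']$ of total length $2\varphi<2\pi$, then some controller stabilizes $e^{-i\theta}P$ for all $\theta\in[-\varphi,\varphi]$.
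\end{enumerate}
The new controller is rational if $K$ is.
\end{thm}

\begin{proof}
Let $\Gamma$ be the set of points $-1/\kappa$, respectively $-e^{i\theta}$, with the parameter in $G$. By stability, the closure $\mathcal L$ of $L(\mC_+)$ in the Riemann sphere is disjoint from $\Gamma$. In the first case, let
\[
R(w):=\prod_j\frac{1+\kappa_j'w}{1+\kappa_jw}=\exp\int_G\frac{d\kappa}{\kappa+1/w},
\]
and in the second case, let
\begin{align*}
R(w)&:=e^{i\varphi}\prod_j\frac{1+e^{-i\theta_j'}w}{1+e^{-i\theta_j}w}\\
&\phantom{:}=\exp\Big(\frac i2\int_G\frac{1-e^{-i\theta}w}{1+e^{-i\theta}w}\,d\theta\Big).
\end{align*}
For $w\notin\Gamma$, the imaginary part of the exponent is either zero or $\pm\pi$ times the integral over $G$ of a Poisson kernel of unit mass. Thus $R$ maps the complement of $\Gamma$ into $\mC\setminus(-\infty,0]$.

Let $R_0$ and $\Gamma_0$ be the corresponding objects for the single interval $[1,\bar\kappa]$ or $[-\varphi,\varphi]$. Then $R_0$ is a M\"obius map that takes $\Gamma_0$ onto $[-\infty,0]$ and agrees with $R$ at $0$ and $\infty$. The rational function $\chi:=R_0^{-1}\circ R$ therefore fixes $0$ and $\infty$, and the compact set $\chi(\mathcal L)$ avoids $\Gamma_0$, which contains $-1$.

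Set $T:=\chi(L)/(1+\chi(L))$. It is nonconstant, because $L$ has a pole at $p_1$. By compactness,
\[
|T|\le C\min\{1,|L|\},\qquad |1-T|\le C\min\{1,1/|L|\}
\]
for some $C$. Since $\max\{|A|,|B|\}$ is bounded below, $T/B$ and $(1-T)/A$ are bounded, which gives \eqref{eq:interp}. Finally,
\[
1+T(\Delta-1)=\frac{1+\chi(L)\Delta}{1+\chi(L)},
\]
so \eqref{eq:Tstab} holds for each constant $\Delta$ with $-1/\Delta\in\Gamma_0$.
\end{proof}

At frequency $\omega$, a delay $\tau$ acts as the phase $\omega\tau$. Disjoint intervals of delay may give overlapping arcs modulo $2\pi$, so the argument does not carry over to delays.

\section{The total length of the delay windows}\label{sec:delay}

We begin with a normalization, stated for $\kappa=1$. Assume that $\mathcal S_K$ contains a point $(1,\theta,\tau)$, since otherwise there is nothing to bound. The outer function $W$ with $|W|=\max\{|A|,|B|\}$ on $i\mR$ is then a unit. Put
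\[
a:=A/W,\qquad b:=B/W,\qquad \ell(\omega):=\overline{a(i\omega)}\,b(i\omega).
\]
These functions have modulus at most one. Moreover, $|a|=\min\{1,1/|L|\}$ and $|b|=\min\{1,|L|\}$ almost everywhere on $i\mR$.

\begin{lemma}\label{lem:poisson}
If $(1,\theta,\tau)\in\mathcal S_K$ and $q\in\mC_+$, then
\begin{equation}\label{eq:poisson}
\log|a(q)+b(q)\Delta(q)|=\int\log|1+\ell\Delta|\,\Pi_q\,d\omega .
\end{equation}
The right hand side is the limit, as $\rho\uparrow1$, of the same integral with $\ell$ replaced by $\rho\ell$.
\end{lemma}

\begin{proof}
Let $|u|=1$. Where $|a|=1$, we have $|a+bu|=|1+\bar abu|$. Where $|b|=1$, we have $|a+bu|=|1+a\bar b\bar u|=|1+\bar abu|$. Hence $|1+\ell\Delta|$ is the boundary modulus of the unit $a+b\Delta$, which proves \eqref{eq:poisson}. In particular it is bounded away from zero, and the second claim follows.
\end{proof}

Fix a pole $p\in\mC_+$ of $P$. Let $\sigma:=\re p$, and define $\tau_0\ge0$ by $|Z(p)|=e^{-\sigma\tau_0}$. Since $a(p)=0$ and $|b(p)|\le|Z(p)|$, the lemma gives
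\begin{equation}\label{eq:atp}
\sigma(\tau+\tau_0)\le-\int\log|1+\ell e^{-i\omega\tau}|\,\Pi_p\,d\omega,\quad \tau\in E_K .
\end{equation}
The right hand side turns out to be square integrable in $\tau$, with a bound that does not involve $\ell$.

\begin{thm}\label{thm:length}
For every controller $K$,
\begin{equation}\label{eq:moment}
\int_{E_K}(\tau+\tau_0)^2\,d\tau\le\frac{4\zeta(3)}{\sigma^3}.
\end{equation}
Consequently,
\begin{equation}\label{eq:length}
|E_K|\le\Big(\frac{12\zeta(3)}{\sigma^3}+\tau_0^3\Big)^{1/3}-\tau_0<\frac{2.44}{\sigma}.
\end{equation}
\end{thm}

\begin{proof}
Let $f_\rho(\tau)$ be the right hand side of \eqref{eq:atp} with $\rho\ell$ in place of $\ell$, where $0<\rho<1$. Expand the logarithm, and substitute $\xi=k\omega$ in the $k$th term. Since $\Pi_p(\xi/k)/k=\Pi_{kp}(\xi)$,
\[
f_\rho(\tau)=\re\int e^{-i\xi\tau}\sum_{k\ge1}\frac{(-\rho\,\ell(\xi/k))^k}{k}\,\Pi_{kp}(\xi)\,d\xi .
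\]
Furthermore,
\[
\int\Pi_{jp}\Pi_{kp}\,d\xi=\frac1\pi\re\frac1{jp+k\bar p}\le\frac1{\pi\sigma(j+k)} .
\]
By Plancherel's theorem and $|\ell|\le1$,
\begin{align*}
\int f_\rho^2\,d\tau&\le\frac2\sigma\sum_{j,k\ge1}\frac1{jk(j+k)}\\
&=\frac2\sigma\int_0^1\frac{\log^2(1-x)}{x}\,dx=\frac{4\zeta(3)}\sigma .
\end{align*}
On $E_K$ we have $\lim_{\rho\uparrow1}f_\rho(\tau)\ge\sigma(\tau+\tau_0)$, so Fatou's lemma gives \eqref{eq:moment}. Among subsets of $[0,\infty)$ of a given measure, the left hand side of \eqref{eq:moment} is smallest for an interval starting at zero. This gives \eqref{eq:length}, as $(12\zeta(3))^{1/3}=2.434\ldots$
\end{proof}

For a minimum phase plant whose only unstable pole is real, a single window can have length arbitrarily close to $2/\sigma$ \cite{mm}. For such a plant, any number of further windows can thus improve the total by at most $22\%$.

The next result concerns long delays and near cancellations of $p$. Both enter through the single number
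\begin{equation}\label{eq:eps}
\varepsilon:=|Z(p)|\,e^{-\sigma t},\qquad t\ge0 .
\end{equation}

\begin{thm}\label{thm:tail}
For every controller $K$ and every $t\ge0$,
\begin{equation}\label{eq:tail}
|E_K\cap[t,\infty)|\le23\,\varepsilon/\sigma .
\end{equation}
Moreover, for each $c>4$ there is an $\varepsilon_0>0$, depending only on $c$ and $p$, such that
\begin{equation}\label{eq:tail4}
|E_K\cap[t,\infty)|\le c\,\varepsilon/|p|\quad\text{whenever }\varepsilon\le\varepsilon_0 .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Theorem~\ref{thm:koebe} will show that the number $4$ cannot be lowered.

\section{Bode-type bounds on area and volume}\label{sec:bode}

The bounds above use one pole at a time. To add up the effects of all poles, we apply Lemma~\ref{lem:poisson} at a large real point $q$, and subtract the part of the integral that would be present if $a$ were constant. For $q>0$ and $k\ge1$, let
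\[
\eta:=\frac{1-|a(q)|}{1+|a(q)|},\qquad
I_k:=\int|b|^{2k}\,|a^k-a(q)^k|^2\,\Pi_q\,d\omega .
\]
Here $0<\eta\le1$, because $a$ vanishes at $p_1$. Since $a(q)^k$ is the mean of $a^k$ with respect to $\Pi_q$,
\begin{align}
\int|a^k-a(q)^k|^2\,\Pi_q\,d\omega&\le1-|a(q)|^{2k}\nonumber\\
&\le\min\{1,4k\eta\}.\label{eq:var}
\end{align}
Dividing $a$ by the Blaschke product of the poles also shows that
\begin{equation}\label{eq:eta}
\eta\ge\tanh\Big(\frac12\sum_j\log\Big|\frac{q+\bar p_j}{q-p_j}\Big|+\frac12\int\log^+\!|L|\,\Pi_q\,d\omega\Big),
\end{equation}
where $\log^+x:=\max\{\log x,0\}$.

\begin{lemma}\label{lem:second}
For every $q>0$,
\begin{align}
\iint_{(1,\theta,\tau)\in\mathcal S_K}\!\!\tanh^2\frac{q\tau}2\,d\theta\,d\tau&\le\frac{\pi}{2q\eta^2}\sum_{k\ge1}\frac{I_k}{k^3},\label{eq:second2}\\
\int_{E_K}\tanh^2\frac{q\tau}2\,d\tau&\le\frac{(5+2\log(1/\eta))^2}{2q\eta}.\label{eq:second1}
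\end{align}
\end{lemma}

\begin{proof}
For $0<\rho<1$ and $\Delta=e^{-i\theta}e^{-s\tau}$, let
\[
D_\rho(\theta,\tau):=\int\log\bigg|\frac{1+\rho\,\overline{a(q)}\,b\Delta}{1+\rho\,\ell\Delta}\bigg|\,\Pi_q\,d\omega .
\]
Suppose that $(1,\theta,\tau)\in\mathcal S_K$, and put $w:=b(q)\Delta(q)$, so that $|w|\le e^{-q\tau}$. The numerator in the integrand is a unit, also for $\rho=1$. By Lemma~\ref{lem:poisson},
\[
\lim_{\rho\uparrow1}D_\rho=\log\bigg|\frac{1+\overline{a(q)}w}{a(q)+w}\bigg|\ge-\log x,
\]
where $x:=(|a(q)|+|w|)/(1+|a(q)||w|)$. Now
\[
-\log x\ge2\,\frac{1-x}{1+x}=2\eta\,\frac{1-|w|}{1+|w|},
\]
and therefore
\begin{equation}\label{eq:Dlow}
\lim_{\rho\uparrow1}D_\rho(\theta,\tau)\ge2\eta\tanh(q\tau/2).
\end{equation}

On the other hand, for all $\theta$ and $\tau$, expanding the logarithms gives
\begin{align*}
D_\rho(\theta,\tau)&=\re\sum_{k\ge1}\frac{(-\rho)^k}{k}\,e^{-ik\theta}c_k(\tau),\\
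c_k(\tau)&:=\int b^k\,\overline{(a^k-a(q)^k)}\,e^{-ik\omega\tau}\,\Pi_q\,d\omega .
\end{align*}
Plancherel's theorem and $\Pi_q\le1/(\pi q)$ yield $\|c_k\|_{L_2}^2\le2I_k/(kq)$. By orthogonality in $\theta$,
\[
\int\!\!\int_0^{2\pi}D_\rho^2\,d\theta\,d\tau\le\frac{2\pi}q\sum_{k\ge1}\frac{I_k}{k^3}.
\]
For $\theta=0$ we use the triangle inequality and \eqref{eq:var} instead:
\begin{align*}
\|D_\rho(0,\cdot)\|_{L_2}&\le\sqrt{\frac2q}\,\Big(\sum_{k\le1/\eta}\frac{2\sqrt\eta}{k}+\sum_{k>1/\eta}k^{-3/2}\Big)\\
&\le\sqrt{2\eta/q}\,\big(5+2\log(1/\eta)\big).
\end{align*}
Both claims now follow from \eqref{eq:Dlow} and Fatou's lemma.
\end{proof}

Letting $q\to\infty$ gives the main result of this section. To state it, define
\[
H(x):=\Sigma+\frac1{2\pi}\int\log^+|e^xL|\,d\omega\in[\Sigma,\infty].
\]

\begin{thm}\label{thm:volume}
For every controller $K$ and every $\kappa>0$,
\begin{equation}\label{eq:area}
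\area_K(\kappa)\le\frac{\pi^3}{3H(\log\kappa)}\le\frac{\pi^3}{3\Sigma},
\end{equation}
and
\begin{equation}\label{eq:vol}
\vol_K\le\frac{20\pi\zeta(3)}{\Sigma}<\frac{76}\Sigma .
\end{equation}
\end{thm}

\begin{proof}
Replacing $K$ by $\kappa K$, we may take $\kappa=1$. As $q\to\infty$, we have $q\log|(q+\bar p_j)/(q-p_j)|\to2\re p_j$ and $q\Pi_q\uparrow1/\pi$. Hence \eqref{eq:eta} implies
\begin{equation}\label{eq:liminf}
\liminf_{q\to\infty}q\eta\ge H(0).
\end{equation}
By \eqref{eq:var}, the right hand side of \eqref{eq:second2} is at most $\frac{2\pi}{q\eta}\sum_kk^{-2}=\pi^3/(3q\eta)$. The left hand side increases to $\area_K(1)$ as $q\to\infty$. This proves \eqref{eq:area}. For \eqref{eq:vol}, see Appendix~\ref{app:vol}.
\end{proof}

Thus loop gain above unity, measured by its logarithmic integral, restricts the stability region in the same way as unstable poles do. For the delay windows we obtain the dependence on $\Sigma$ up to a logarithmic factor, which is constant when the unstable poles are real.

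\begin{thm}\label{thm:sum}
For every controller $K$,
\[
|E_K|\le\frac{6}{\Sigma}\Big(4+\log\Big(1+\frac\varpi\Sigma\Big)\Big)^2 .
\]
\end{thm}

\begin{proof}
Take $q=\Sigma+\varpi$, so that $q\ge|p_j|$ for all $j$. Then
\[
\log\Big|\frac{q+\bar p_j}{q-p_j}\Big|=\operatorname{artanh}\frac{2q\re p_j}{q^2+|p_j|^2}\ge\frac{\re p_j}{q},
\]
and \eqref{eq:eta} gives $\eta\ge\tanh(\Sigma/(2q))\ge\Sigma/(3q)$. Since $\int_0^\infty(1-\tanh^2(q\tau/2))\,d\tau=2/q$, it follows from \eqref{eq:second1} that
\[
|E_K|\le\frac2\Sigma+\frac3{2\Sigma}\Big(5+2\log\frac{3q}\Sigma\Big)^2 .
\]
The claim follows because $5/2+\log3<3.6$.
\end{proof}

\section{Controller synthesis and sharpness of the bounds}\label{sec:synthesis}

In this section $\nu$ is the relative degree of $P$. We first use a small-gain design to complement Theorems~\ref{thm:volume} and~\ref{thm:sum}.

\begin{thm}\label{thm:lower}
Assume that $P$ has no zeros in $\mC_+$ and no poles or zeros on $i\mR$, and let $Q:=\Sigma+\varpi$. Then, with suprema over proper real-rational controllers,
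\begin{gather*}
\sup_K|E_K|\ge\frac1{2Q},\qquad\sup_K\area_K(1)\ge\frac1{4Q},\\
\sup_K\vol_K\ge\frac\pi{24Q}.
\end{gather*}
\end{thm}

\begin{proof}
Let $T_0:=1-\prod_j(s-p_j)/(s+\bar p_j)$. On $i\mR$ we have $|T_0|\le2$ and $|T_0|\le\sum_j2\re p_j/|i\omega+\bar p_j|$. Since $|i\omega+\bar p_j|\ge|\omega|-\varpi$, it follows that $|\omega T_0|\le2Q$. For $\gamma>0$, put
\[
T:=\frac{T_0}{(1+\gamma s)^\nu}+\frac{r_\gamma(s)}{(1+s)^{n+\nu}},
\]
where $r_\gamma$ is the real polynomial of degree less than $n$ for which $1-T$ vanishes at $p_1,\dots,p_n$, with multiplicity. Then \eqref{eq:interp} holds, the controller is proper, and $r_\gamma\to0$ as $\gamma\to0$. With $w:=\kappa e^{-i\theta}$, we therefore have
\[
|T(\Delta-1)|\le(2+o(1))\,(|w-1|+Q\tau)
\]
uniformly on $i\mR$. By \eqref{eq:Tstab}, any compact subset of the cone $|w-1|+Q\tau<1/2$ is stabilized for small $\gamma$.

This gives the length, and also the area, since $|e^{-i\theta}-1|\le|\theta|$. In the variables $(w,\tau)$ the cone has Euclidean volume $\pi/(24Q)$. The measure $d\kappa\,d\theta/\kappa$ has density $|w|^{-2}$, which is subharmonic and so has mean at least one on each circle $|w-1|=r<1/2$. This gives the volume.
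\end{proof}

If in addition the unstable poles are real, then $Q=\Sigma$. All three suprema then equal $1/\Sigma$ up to absolute constants, whatever the number of poles.

Next we show that \eqref{eq:tail4} is asymptotically attained by a single window.

\begin{thm}\label{thm:koebe}
Assume that the only pole of $P$ in $\mC_+$ is a simple real pole $p$, and that $P$ has no poles or zeros on $i\mR$. Let $t\ge0$, and let $\varepsilon$ be given by \eqref{eq:eps}. For each $0<c<4$ there is an $\varepsilon_0>0$, depending only on $c$, $p$, and $\nu$, such that if $\varepsilon\le\varepsilon_0$, then
\[
[t,\;t+c\,\varepsilon/p]\subset E_K
\]
for some controller $K$.
\end{thm}

\begin{proof}
Let $\Theta:=\pm Ze^{-st}$, with the sign chosen so that $\Theta(p)=\varepsilon$. The Koebe function $\Phi(w):=4w/(1+w)^2$ maps the unit disc onto $\mC\setminus[1,\infty)$. Choose $\gamma\in(0,1)$ so small that
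\[
J(s):=\frac{(1-\gamma)s}{(s+\gamma)(1+\gamma s)^{\nu+1}}
\]
satisfies $4J(p)>c$, and note that $|J|\le1-\gamma$ in $\mC_+$. Set
\[
\lambda:=\frac{\Phi(J(p)\varepsilon)}{p},\qquad T:=\frac{\Phi(J\Theta)}{\lambda s}.
\]
For small $\varepsilon$ we have $\lambda\ge c\varepsilon/p$. Moreover, $T(p)=1$, and both $X:=T/(Ne^{-st})$ and $Y:=(1-T)/M$ belong to $\Hinf$. For $K=X/Y$ and $\tau=t+\delta$,
\begin{equation}\label{eq:koebe}
A+Be^{-s\tau}=1-\frac\delta\lambda\,\Phi(J\Theta)\,\frac{1-e^{-s\delta}}{s\delta}.
\end{equation}
This equals one for $\delta=0$, so let $0<\delta\le\lambda$.

The last factor in \eqref{eq:koebe} has modulus at most one in $\mC_+$. There is an $r$, depending only on $\gamma$ and $\nu$, such that $|\Phi(J\Theta)|\le1/2$ for $|s|\ge r$. There, \eqref{eq:koebe} has modulus at least $1/2$. For $|s|\le r$, the last factor tends to one uniformly as $\varepsilon\to0$. The product $(\delta/\lambda)\Phi(J\Theta)$ stays in the compact set $\{x\Phi(w)\mid0\le x\le1,\ |w|\le1-\gamma\}$, which does not contain $1$. Hence \eqref{eq:koebe} is a unit for all small $\varepsilon$.
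\end{proof}

For these plants, Theorems~\ref{thm:tail} and~\ref{thm:koebe} together give
\[
\sup_K|E_K\cap[t,\infty)|=(4+o(1))\,\frac{|Z(p)|\,e^{-pt}}{p}
\]
as $|Z(p)|e^{-pt}\to0$ with $p$ and $\nu$ fixed. For $t=0$ and a single zero $z\downarrow p$, this agrees with the maximum delay margin $2/p-2/z$ found in \cite{mm}.

\section{Numerical example: delay windows that cannot be merged}\label{sec:example}

For $\omega_0>\sigma>0$, consider
\[
P(s)=\frac{s+1}{s^2-2\sigma s+\omega_0^2},\qquad K(s)=\frac{4\sigma s}{s+1}.
\]
The poles of $P$ have real part $\sigma$ and modulus $\omega_0$, so its maximum delay margin is at most $2\pi/\omega_0$ \cite{mm}. The loop is stable exactly when
\[
s^2-2\sigma s+\omega_0^2+4\sigma se^{-s\tau}
\]
has no zeros in the closed right half plane, which is the case for $\tau=0$. A zero $i\omega$ requires $(\omega_0^2-\omega^2)^2=12\sigma^2\omega^2$, and the positive solutions are
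\[
\omega_\pm=\sqrt{\omega_0^2+3\sigma^2}\pm\sqrt3\,\sigma .
\]
Substitution gives the corresponding delays
\[
\tau_k^+=\frac{2\pi k+\pi/3}{\omega_+},\qquad\tau_k^-=\frac{2\pi k-\pi/3}{\omega_-}.
\]
As $\tau$ increases, a pair of zeros crosses to the right at the larger frequency and to the left at the smaller one \cite{cooke}. Thus $E_K$ consists of $[0,\tau_0^+)$ and those intervals $(\tau_k^-,\tau_k^+)$, $k\ge1$, for which
\[
\tau_k^+-\tau_k^-=\frac{2\pi}{\omega_0^2}\Big(\frac{\sqrt{\omega_0^2+3\sigma^2}}3-2\sqrt3\,\sigma k\Big)
\]
is positive. Summing these lengths, we obtain
\[
\lim_{\omega_0\to\infty}|E_K|=\frac{\pi}{18\sqrt3\,\sigma}.
\]
The ratio of $|E_K|$ to the maximum delay margin is therefore unbounded. Hence Theorem~\ref{thm:merge} has no analogue for delays, and no bound of the form $|E_K|\le C/|p|$ holds with an absolute constant $C$.

For instance, let $\sigma=1$ and $\omega_0=1000$. The first-order controller above produces $97$ windows of total length approximately $0.1008$, whereas the maximum delay margin is less than $0.0063$.

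\section{Conclusions and future directions}\label{sec:conclusions}

Allowing a disconnected uncertainty set can greatly increase the amount of delay uncertainty that an LTI controller tolerates. The unstable poles nevertheless bound the length, area, and volume of the whole stability region, uniformly over controllers of any order.

Several constants remain undetermined. The best constant in \eqref{eq:length} lies between $2$ and $(12\zeta(3))^{1/3}$. We expect it to be $2$, but have not proved this. We do not claim that the constants in Theorem~\ref{thm:volume} are optimal, and we do not know whether the logarithm in Theorem~\ref{thm:sum} is needed for lightly damped poles.

\appendix

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

For $\omega\ne0$, choose a real $h=h(\omega)$, measurably, with $-\ell(\omega)=|\ell(\omega)|e^{i\omega h}$. Put
\[
g_\omega(\tau):=-\log|\sin\omega(\tau-h)|\ge0 .
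\]
Since $|1-xe^{i\psi}|\ge|\sin\psi|$ for real $x$, \eqref{eq:atp} implies
\begin{equation}\label{eq:g}
\log\frac1\varepsilon\le\int g_\omega(\tau)\,\Pi_p\,d\omega,\qquad\tau\in E_K\cap[t,\infty).
\end{equation}
In each period of $g_\omega$, the proportion of points where $g_\omega>y$ is at most $e^{-y}$. For an interval $U$ of length $\lambda$, it follows that
\begin{equation}\label{eq:distr}
|\{\tau\in U\mid g_\omega(\tau)>y\}|\le\lambda_\omega e^{-y},\quad\lambda_\omega:=\lambda+\frac\pi{|\omega|}.
\end{equation}
Also, $\lambda_\omega\le\sqrt2\,|\lambda+\pi/(i\omega)|$ and $\lambda+\pi/s$ is outer, so
\begin{equation}\label{eq:loglam}
\int\log\lambda_\omega\,\Pi_p\,d\omega\le\log\big(\sqrt2\,|\lambda+\pi/p|\big).
\end{equation}

To prove \eqref{eq:tail}, let $S=E_K\cap[t,t+\lambda]$ have positive measure. By \eqref{eq:distr},
\[
\frac1{|S|}\int_Sg_\omega\,d\tau\le\int_0^\infty\!\min\Big\{1,\frac{\lambda_\omega e^{-y}}{|S|}\Big\}dy=\log\frac{e\lambda_\omega}{|S|}.
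\]
Averaging \eqref{eq:g} over $S$ and using \eqref{eq:loglam}, we get $|S|\le\sqrt2\,e\,|\lambda+\pi/p|\,\varepsilon$. Take $\lambda=2/\sigma$, replace $t$ by $t+j\lambda$, and sum over $j\ge0$. This gives \eqref{eq:tail}, because $\sqrt2\,e\,(2+\pi)/(1-e^{-2})<23$.

Suppose next that \eqref{eq:tail4} fails for some $c>4$. Then there is a sequence of plants with the pole $p$, controllers, and values of $t$, along which $\varepsilon\to0$ and $|E_K\cap[t,\infty)|>c\varepsilon/|p|$. Choose $\gamma>0$ such that
\[
c':=c/|p|-3\gamma>4/|p| .
\]
Below, $C$ denotes constants that do not change along the sequence.

By \eqref{eq:tail}, there is a fixed $\lambda$ with $|E_K\cap[t+\lambda,\infty)|\le\gamma\varepsilon$. Let $S_1$ and $S_2$ be the leftmost and rightmost portions of $E_K\cap[t,t+\lambda]$ of measure $\gamma\varepsilon$ each. The remainder $S$ satisfies $|S|\ge c'\varepsilon$. It lies in an interval $V$ that separates $S_1$ from $S_2$. Let $d$ be the length of $V$.

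\emph{Step 1: $d\le C\varepsilon$.}
Let $\tau_1$ and $\tau_2$ be independent and uniformly distributed on $S_1$ and $S_2$. By \eqref{eq:distr}, the probability that $\max_jg_\omega(\tau_j)>y$ is at most $2\lambda_\omega e^{-y}/(\gamma\varepsilon)$. The mean of this maximum is therefore at most $\log(2e\lambda_\omega/(\gamma\varepsilon))$. Since $|\sin x|+|\sin y|\ge|\sin(x-y)|$, we also have
\[
\min_jg_\omega(\tau_j)\le\log\frac4{|1-e^{-2i\omega(\tau_2-\tau_1)}|}.
\]
The function $1-e^{-2s(\tau_2-\tau_1)}$ is outer, and $\tau_2-\tau_1\ge d$. Hence the integral of the right hand side against $\Pi_p$ is at most $\log(4/(1-e^{-2\sigma d}))$. Adding \eqref{eq:g} for $\tau_1$ and $\tau_2$ and taking means, we obtain
\[
2\log\frac1\varepsilon\le\log\frac{C}{\varepsilon\,(1-e^{-2\sigma d})}.
\]
Thus $d\le C\varepsilon$ for small $\varepsilon$. In particular, $d\to0$ and $d/|S|\le C$.

\emph{Step 2: a measure on $S$.}
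We use the classical argument showing that a linear set has logarithmic capacity at least a quarter of its length, cf.\ \cite[Sec.~5.3]{ransford}. Let $v(\tau):=|S\cap(-\infty,\tau]|$, and let $\mu$ be the probability measure on $S$ with density $1/(\pi\sqrt{v(|S|-v)})$. The image of $\mu$ under $v$ is the arcsine law on $[0,|S|]$, whose logarithmic potential is constant on that interval. Since $v$ is $1$-Lipschitz,
\begin{equation}\label{eq:cap}
\int\log|\tau-x|\,d\mu(\tau)\ge\log\frac{|S|}4,\qquad x\in\mR .
\end{equation}
The arcsine law also gives $\mu(U)\le\sqrt{2|U|/|S|}$ for every Borel set $U$.

\emph{Step 3: averaging with respect to $\mu$.}
Fix $0<\vartheta\le1/2$, and let $c_\vartheta:=\sin(2\vartheta)/(2\vartheta)$. Suppose first that $|\omega|d\le\vartheta$. If $V$ has distance at least $d$ from the zeros of $\sin\omega(\tau-h)$, then $|\sin\omega(\tau-h)|\ge c_\vartheta|\omega|d$ on $V$. Otherwise some zero $x$ is within $2d$ of every point of $V$, and $|\sin\omega(\tau-h)|\ge c_\vartheta|\omega||\tau-x|$ on $V$. By $d\ge|S|$ and \eqref{eq:cap}, in both cases
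\[
\int g_\omega\,d\mu\le\log\frac4{c_\vartheta|\omega||S|}.
\]
If $|\omega|d>\vartheta$, then \eqref{eq:distr} applied to $V$ gives
\[
\mu\{g_\omega>y\}\le\sqrt{2(1+\pi/\vartheta)\,d/|S|}\;e^{-y/2},
\]
so $\int g_\omega\,d\mu\le C$.

Now average \eqref{eq:g} with respect to $\mu$, and use $\int\log|\omega|\,\Pi_p\,d\omega=\log|p|$. Once $|S|\le1$, the result is
\begin{align*}
\log\frac1\varepsilon\le{}&\log\frac4{c_\vartheta|p||S|}\\
&+\int_{|\omega|>\vartheta/d}\big(C+\log^+|\omega|\big)\,\Pi_p\,d\omega .
\end{align*}
The last integral tends to zero with $d$. Hence $c'\le4/(c_\vartheta|p|)$. Letting $\vartheta\to0$ contradicts the choice of $c'$.
\qed

\subsection{Proof of the volume bound in Theorem~\ref{thm:volume}}\label{app:vol}

The bound \eqref{eq:area} need not be integrable in $\log\kappa$, so we first refine it. We may assume $L\not\equiv0$, since otherwise $\mathcal S_K$ is empty. Let
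\[
\beta(x):=|\{\omega\mid e^x|L(i\omega)|>1\}| .
\]
By Fubini's theorem,
\begin{equation}\label{eq:Hbeta}
H(x)=\Sigma+\frac1{2\pi}\int_{-\infty}^x\beta(y)\,dy .
\end{equation}
In particular, $H$ is nondecreasing and tends to infinity.

Apply Lemma~\ref{lem:second} to the controller $e^xK$, for which $|b|=\min\{1,e^x|L|\}$ on $i\mR$. Given $y>0$, split the integral $I_k$ according to whether $|b|\le e^{-y}$ or not. By \eqref{eq:var} and $\Pi_q\le1/(\pi q)$,
\[
I_k\le4k\eta\,e^{-2ky}+\frac{4\beta(x+y)}{\pi q}.
\]
Insert this in \eqref{eq:second2} and let $q\to\infty$ as in \eqref{eq:liminf}. Whenever $H(x)<\infty$, we obtain
\begin{equation}\label{eq:refined}
\area_K(e^x)\le\frac{2\pi}{H(x)}\sum_{k\ge1}\frac{e^{-2ky}}{k^2}+\frac{2\zeta(3)\,\beta(x+y)}{H(x)^2}.
\end{equation}

Where $H(x)=\infty$, the area is zero by \eqref{eq:area}. The remaining values of $x$ are covered by the intervals
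\[
U_j:=\{x\mid2^j\Sigma\le H(x)<2^{j+1}\Sigma\},\qquad j\ge0 .
\]
If $U_j$ is nonempty, then $x_j:=\sup U_j$ is finite. For $x\in U_j$ with $x<x_j$, take $y=(x_j-x)/2$ in \eqref{eq:refined}. We have
\[
\int_{U_j}\sum_{k\ge1}\frac{e^{-k(x_j-x)}}{k^2}\,dx\le\zeta(3),
\]
and, by \eqref{eq:Hbeta},
\[
\int_{U_j}\beta\Big(\frac{x+x_j}2\Big)dx\le2\int_{U_j}\beta(x)\,dx\le4\pi\,2^j\Sigma .
\]
Therefore $\int_{U_j}\area_K(e^x)\,dx\le10\pi\zeta(3)/(2^j\Sigma)$. Summing over $j$ proves \eqref{eq:vol}.
\qed

\end{document}
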